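# What lookout cannot see: Lower bounds for bandwidths based on Rips death diameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *lookout* anomaly detector takes its kernel bandwidth from the degree-zero Rips barcode. We prove lower bounds for every rule that computes a bandwidth from this barcode, for unscaled samples in $\mathbb R^m$, $m\ge2$. They rest on an example. A cluster of $o(\sqrt n)$ points with fixed peak density, placed at random in the tail of a Gaussian sample, changes the law of the whole barcode by $o(1)$ in total variation. The order $\sqrt n$ is sharp when the peak density is a large enough constant. Consequently, for radially non-increasing kernels, every barcode rule is matched up to a constant by a bandwidth that ignores the data. This holds in sup-norm risk over Hölder classes whose smoothness ranges over any closed subinterval of $(0,2]$ shorter than $m/2$. For $m=2,3$, a barcode rule that improves on lookout's MISE rate $n^{-1/2}$ at the Gaussian loses an unbounded factor along another sequence of bounded smooth densities.

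## 1 Introduction

Density-based anomaly detection needs a bandwidth, and there are usually no labels with which to tune one. The lookout algorithm of Kandanaarachchi and Hyndman (2022) obtains it from persistent homology. Hyndman, Kandanaarachchi and Turner (2026) replaced the original choice by a quantile of the Rips death diameters, and showed that the resulting density estimator is consistent.

In this paper, we ask how much could be gained by a better use of the same information. We allow any function of all the death diameters, observed exactly. In the minimax sense made precise below, such a function gains nothing over a sequence fixed in advance.

We begin with the definitions and the known results that we need.

### 1.1 Death diameters and barcode rules

Throughout, $m\ge2$ is fixed, $B(x,r)$ is a closed ball, and $V_m$ is the volume of $B(0,1)$. The letters $c,C$ denote positive constants that do not depend on $n$. A sum of multisets is their union with multiplicity.

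**Definition 1 (Barcode).** For a finite set $S\subset\mathbb R^m$, the *barcode* $\mathcal D(S)$ is the multiset of its $|S|-1$ finite degree-zero Rips death diameters. These are the edge lengths of a minimum spanning tree of $S$ (Gower and Ross 1969).

We write the bandwidth matrix as $\boldsymbol H=b^2\boldsymbol I_m$ and call $b$ the *width*.

**Definition 2 (Barcode rule).** A *barcode rule* is a sequence of measurable functions $\hat b=\hat b_n(\mathcal D(\{Y_1,\dots,Y_n\}))>0$.

Both versions of lookout are barcode rules when their optional scaling step is omitted. The updated version uses $\hat b^2=d_{\gamma(n-1)}$, the $\gamma$-quantile of the barcode. The bounds of Hyndman et al. (2026, Section 2) put this width at order $n^{-1/(2m)}$. This corresponds to a mean integrated squared error (MISE) of order $n^{-1/2}+n^{-2/m}$.

### 1.2 Kernel density estimation

We assume that the kernel $K$ is a bounded probability density with a finite second moment, and a non-increasing function of $|x|$. The Gaussian and Epanechnikov kernels qualify. For any function $F$ on $\mathbb R^m$ put $F_b=b^{-m}F(\cdot/b)$. Given independent draws $Y_1,\dots,Y_n$ from $f$, let
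$$\hat f_b=\frac1n\sum_{i}K_b(\cdot-Y_i),\qquad \Gamma(\chi)=\frac1n\sum_i\chi(Y_i)-\int\chi f,\qquad \varepsilon_n(b)=\sqrt{\frac{\log n}{nb^m}}.$$

Condition A1 of Hyndman et al. (2026) asks that $f\in L^2$ have bounded, continuous, square integrable second derivatives. Under A1, Taylor's formula gives the standard bound
$$\mathrm{MISE}(b,f):=\mathbb E\|\hat f_b-f\|_2^2\le C\big(b^4\|D^2f\|_2^2+(nb^m)^{-1}\big).\tag{1}$$

An anomaly detector uses the estimate at individual points, so we also consider the sup norm. Fix a constant $L$, sufficiently large in terms of $m$.

**Definition 3 (Hölder classes).** For $0<s\le2$, let $\Sigma(s)$ consist of the continuous densities $f\le L$ with
$$|f(x+z)+f(x-z)-2f(x)|\le L|z|^s\quad\text{for all }x\text{ and all }|z|\le1.$$
The *risk* of $\hat b$ is $\mathcal R_n(\hat b,s)=\sup_{f\in\Sigma(s)}\mathbb E\|\hat f_{\hat b}-f\|_\infty$.

The classes shrink as $s$ increases. For deterministic $b$ with $(\log n)/n\le b^m\le1$, it is standard that
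$$\mathcal R_n(b,s)\le C\big(b^s+\varepsilon_n(b)\big).\tag{2}$$
The bias bound follows from the symmetry of $K$. For the random part, the relative Vapnik–Chervonenkis inequalities (Boucheron et al. 2005, Theorem 5.1) give
$$|\Gamma(1_B)|\le\zeta\Big(\sqrt{L\operatorname{vol}(B)(\log n)/n}+(\log n)/n\Big)$$
for all balls $B$ at once, with $\mathbb E\zeta\le C$. Integrating over the superlevel sets of $K$ gives (2).

Balancing the terms in (2) gives the minimax rate $(\log n/n)^{s/(2s+m)}$. Selectors that use the coordinates of the data can attain this rate without knowing $s$ (Lepski 2013).

### 1.3 Poisson processes

Besides the Mecke formula, we use two published results. For a function $F$ of finite multisets, let $\nabla_uF(\xi)=F(\xi+\{u\})-F(\xi)$.

**Theorem 4 (Last and Penrose 2011, Theorem 1.1).** *Let $\Pi$ be a Poisson process with finite intensity measure $\nu$, let $F$ be bounded and measurable, and put $T_jF(u_1,\dots,u_j)=\mathbb E\nabla_{u_1}\cdots\nabla_{u_j}F(\Pi)$. Then*
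$$\operatorname{Var}F(\Pi)=\sum_{j\ge1}\frac1{j!}\int(T_jF)^2\,d\nu^j .$$

**Theorem 5 (Röllin 2007, special case of (3.4)).** *For every integer $M\ge1$,*
$$d_{TV}\big(\mathrm{Bin}(4M,\tfrac12),\,M+\mathrm{Poisson}(M)\big)\le3M^{-1/2}.$$

### 1.4 The limits of barcode rules

We prove three results.

1. Place a cluster of about $k\to\infty$ points, with polynomially small radius and density of order $\lambda$, at random in the tail of a Gaussian sample. No test based on the barcode has nontrivial power if $(k^2/n)(\lambda+\lambda^{-1})\to0$. For $\lambda$ above a constant, a consistent test exists if this quantity tends to infinity (Theorem 10).
2. Let $0<s_0<s_1\le2$ and $s_1-s_0<m/2$, which is automatic for $m\ge4$. Every barcode rule is matched up to a constant by one deterministic sequence, on all the classes $\Sigma(s)$ with $s_0\le s\le s_1$ (Theorem 14).
3. Let $m\in\{2,3\}$. A barcode rule with MISE $o(n^{-1/2})$ at the Gaussian is worse than the width $n^{-1/(2m)}$ by an unbounded factor along some sequence of uniformly bounded A1 densities (Theorem 15).

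The closest earlier work is by Vishwanath et al. (2020). They show that densities with the same law of $f(Y)$, $Y\sim f$, have the same limiting normalized Betti numbers. That result concerns laws of large numbers, and leaves open whether fluctuations or individual bars separate the densities. Our bounds apply to every statistic of the degree-zero barcode. On the line, the death diameters are the sample spacings, and the inefficiency of tests based on them goes back to Chibisov (1961).

Several ideas in the proofs come from elsewhere. Hiding a few values among independent ones is the "blanket" argument of differential privacy (Balle et al. 2019). Shielded local configurations were used to extract independent summands from geometric functionals by Avram and Bertsimas (1993) and Penrose and Peres (2011). Disjoint regions around spanning tree edges go back to Gilbert and Pollak (1968). We cover the Gaussian core as in Adler et al. (2014), and play two smoothness classes against each other as in Lepski (1990).

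### 1.5 Outline of the paper

Section 2 constructs the example and finds its detection threshold. Section 3 derives the lower bounds for bandwidth selection. Section 4 discusses their scope.

## 2 A cluster that the death diameters do not detect

Let $\phi$ be the standard Gaussian density, and let $\psi$ be the density proportional to $(1-|x|^2)_+^3$. The *background* is
$$f=(1-\theta)\phi+\theta q,\qquad\theta\in\{0,\tfrac12\},$$
where $q$ is any density on $B(0,1)$, possibly depending on $n$. The main case is $\theta=0$. The other is needed in Section 3.2.

Let $k=k_n\to\infty$ with $k=o(n)$, and let $0<\ell=\ell_n\le n^{-\delta}$ for a fixed $\delta>0$. Define
$$g_x=\Big(1-\frac kn\Big)f+\frac kn\,\psi_\ell(\cdot-x),\qquad \lambda=\frac{k}{n\ell^m},\qquad \Delta=\frac{k^2}{n}\Big(\lambda+\frac1\lambda\Big).$$
Let $U=\{x:n\phi(x)\le\log n\}$, and let $X$ have density $\phi$ conditioned on $U$. Write $P_n$ for the law of the barcode of $n$ draws from $f$. Write $Q_n$ for its law when we first draw $X$ and then take $n$ draws from $g_X$.

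The two samples are easy to tell apart. One contains about $k$ tail points within $2\ell$ of each other. With high probability, the other does not contain two.

In this section we record each death diameter $d$ as $u=d^m$, keeping the notation $\mathcal D$. We write $\mathcal Y_j$ for $j$ independent draws from $f$, independent of $X$.

### 2.1 Collapsing the cluster to a point

From outside, the cluster is almost a single point. Total variation requires the edge lengths to match exactly, which we arrange by moving whole branches of the spanning tree.

**Lemma 6.** *Uniformly over $n/2\le j\le n$ and non-empty finite $\mathcal V\subset B(0,\ell)$,*
$$d_{TV}\Big(\mathcal D\big(\mathcal Y_j\cup(X+\mathcal V)\big),\ \mathcal D(\mathcal Y_{j+1})+\mathcal D(\mathcal V)\Big)\to0 .$$

*Proof.* Write $\phi(r)$ for the value of $\phi$ at radius $r$. Put $\tau=1/\log n$, and define $R$ by $n\phi(R)=(\log n)^{m+2}$. We use two facts. First, $\int_{|x|\ge r}\phi\asymp r^{m-2}\phi(r)$ for $r\ge1$. Second, within $B(0,2\sqrt{\log n})$, $\phi$ varies by a bounded factor over distance $\tau$.

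Call the points of $\mathcal Y_j\cup\{X\}$ with norm at least $R-\tau$ *fringe points*. Let $G$ be the event that:

1. every point of $B(0,R)$ is within $\tau/2$ of $\mathcal Y_j$;
2. $B(X,\tau)$ misses $\mathcal Y_j$, and $B(X,\ell)\subset U$;
3. there are at most $(\log n)^{2m+2}$ fringe points, all of norm at most $\log n$;
4. the number $\tau$ and the pairwise distances between fringe points differ from one another by more than $8\ell$.

We check that $\mathbb P(G)\to1$. For condition 1, cover $B(0,R)$ by $O((R/\tau)^m)$ balls of radius $\tau/4$ centred in it. Each is empty with probability at most $e^{-c(\log n)^2}$. Condition 2 fails with probability $O(\tau^m\log n+\ell\sqrt{\log n})$. Condition 3 follows from the tail estimate and Markov's inequality.

For condition 4, condition on which points are fringe points. They are then independent, with densities bounded by a constant. Of two distinct pairs, one contains a point not in the other. Given all the remaining points, a violation confines that point to a set of volume $O(\ell(\log n)^{m-1})$ when condition 3 holds. The same is true for a comparison with $\tau$. Since $\ell\le n^{-\delta}$, a union bound applies.

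*Stability of the tree.* Work on $G$, and call the components of $\mathcal Y_j\cup\{X\}$ at scale $\tau$ *blocks*. The set $\{X\}$ is a block. By condition 1, a single *main* block contains all points of norm at most $R+\tau/2$.

A point $y$ outside the main block is within $|y|-R+\tau/2$ of that block. It is more than $|y|-R+\tau$ from every non-fringe point. So the closest pair between any two blocks consists of fringe points, and every other pair between them is longer by more than $8\ell$. The distances between blocks also differ from each other, and exceed $\tau$, by more than $8\ell$.

Let $\mathcal T$ be the minimum spanning tree on the blocks. The barcode is the sum of the barcodes of the blocks and the edge lengths of $\mathcal T$. Translating each block by at most $2\ell$ changes distances by at most $4\ell$. It therefore preserves the blocks, their closest pairs and $\mathcal T$. The blocks and $\mathcal T$ are also preserved if, instead of translating $\{X\}$, we replace it by a non-empty finite subset of $B(X,2\ell)$.

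*Moving the branches.* Deleting $\{X\}$ splits $\mathcal T$ into branches $0,\dots,p$, where branch $0$ contains the main block. Let $y_i$ be the point of branch $i$ joined to $X$, and put $z_i=y_i-X$.

Let $v(z)$ maximize $\langle v,z\rangle$ over $v\in\mathcal V$, with ties broken in a fixed order. Then $v(z)$ is the point of the convex hull of $\mathcal V$ nearest to $z+v(z)$. Hence the map $z\mapsto z+v(z)$ is injective, and $\operatorname{dist}(z+v(z),\mathcal V)=|z|$.

Define $\Theta(X,\mathcal Y_j)=(X',\mathcal Y_j')$ by setting $X'=X-v(z_0)$ and translating branch $i$ by $v(z_i)-v(z_0)$. Then $y_i'-X'=z_i+v(z_i)$, so $y_i'$ is at distance exactly $|z_i|$ from $X'+\mathcal V$. The other points of its block are further away, and distances within branches are unchanged. Therefore
$$\mathcal D\big(\mathcal Y_j'\cup(X'+\mathcal V)\big)=\mathcal D(\mathcal Y_j\cup\{X\})+\mathcal D(\mathcal V).$$

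The image under $\Theta$ determines the blocks, the closest pairs and $\mathcal T$. It also determines the main block, which contains the point nearest the origin. It thus determines each $z_i+v(z_i)$, and so each $z_i$. Hence $\Theta$ is injective on $G$. It is a piecewise translation, so it preserves Lebesgue measure.

Only fringe points move, and $X'\in U$. So $\Theta$ changes the logarithm of the joint density by $O(\ell(\log n)^{2m+3})=o(1)$. Uniformly over measurable $E$, we obtain
$$\mathbb P\big(\mathcal D(\mathcal Y_j\cup(X+\mathcal V))\in E\big)\ge\mathbb P\big(\mathcal D(\mathcal Y_j\cup\{X\})+\mathcal D(\mathcal V)\in E\big)-o(1).$$

Finally, the unordered set $\mathcal Y_j\cup\{X\}$ has likelihood ratio $N/\mathbb EN$ with respect to $\mathcal Y_{j+1}$, where $N=|\mathcal Y_{j+1}\cap U|$. This count is binomial with $\mathbb EN\ge c\log n$, so the ratio tends to $1$ in $L^1$. ∎

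### 2.2 A Poisson process inside the barcode

We next find places where a point can be added without altering any existing death diameter.

Fix a maximal $1$-separated subset $\mathcal N$ of the sphere $|x|=7$ that contains $7e_1$. A *frame* consists of one point within $0.1$ of each site in $\{0,4e_1\}\cup\mathcal N$. Let $a$ and $a'$ be its points near $0$ and $4e_1$. Its *slot* is the half-ball
$$W=\{y:0<|y-a|\le1,\ \langle y-a,a'-a\rangle\le0\}.$$

**Lemma 7.** *If $S$ is finite, $S\cap B(0,8)$ is a frame and $y\in W$, then $\mathcal D(S\cup\{y\})=\mathcal D(S)+\{|y-a|^m\}$.*

*Proof.* Put $\rho=|a-a'|\in[3.8,4.2]$. Since the sphere is connected, the frame is connected at scale $\rho$. Every $z\in S\setminus\{a\}$ has $|y-z|\ge\rho$. For $z=a'$ this follows from the definition of $W$, and otherwise $|y-z|\ge5.8$. If $|z|>8$, some frame point is within $|z|-5.9<|z-y|$ of $z$.

Thus $y$ can reach $z$ by stepping to $a$ and then moving within $S$, with all steps at most $|y-z|$. Deleting all the edges $yz$ with $z\ne a$ therefore changes no component at any scale. This leaves $y$ as a leaf attached to $a$. ∎

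**Lemma 8.** *Let $\mathcal P$ be a Poisson process with intensity $nf$. There are independent random multisets $A$ and $\Xi$ such that:*

1. *$d_{TV}(\mathcal D(\mathcal P),A+\Xi)=o(n^{-1/2})$;*
2. *$\max_j\mathbb P(|A|=j)\le Cn^{-1/2}$;*
3. *$d_{TV}(\Xi,\Xi'+\Pi)\to0$, where $\Xi'$ and $\Pi$ are independent, and $\Pi$ is a Poisson process with an integrable intensity satisfying*
$$\nu(u)\ge c\min(n,1/u)^2\qquad\text{for }0<u\le(2\ell)^m .$$

*Proof.* For integers $t\ge0$, let $S_t=\{x:2t+2<|x|^2<2t+4\}$. On this shell $2\kappa_t\le nf\le2e\kappa_t$, where $2\kappa_t=(1-\theta)n\phi(0)e^{-t-2}$. Define $r_t$ by $\kappa_tV_mr_t^m/2=1$, so that $r_t^m\asymp e^t/n$.

Let $T$ be the least $t$ with $r_t\ge2\ell$. Then $T=O(\log n)$ and $r_T\le C\max(\ell,n^{-1/m})$. The shell $S_t$ has thickness at least $c(t+1)^{-1/2}$. Its volume is at least $c$, because $m\ge2$. So for $t\le T$ we can fix at least $cr_t^{-m}$ disjoint balls of radius $8r_t$ in $S_t$.

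Split $\mathcal P$ into independent Poisson processes $\mathcal P_1$ and $\mathcal P_2$, where $\mathcal P_2$ has intensity $\kappa_t$ on the balls in $S_t$ and zero elsewhere. Call a ball *good* if, after rescaling it to $B(0,8)$:

- its $\mathcal P_1$-points form a frame; and
- it has either no $\mathcal P_2$-point, or exactly one, lying in the slot.

The balls are good independently, each with probability at least $c$. Put $M_t=\lfloor c'r_t^{-m}\rfloor$ with $c'$ small. By Chernoff's bound, every shell has at least $8M_t$ good balls, outside an event of probability $O(e^{-n^{c}})$. Select the first $4M_t$ good balls in each shell, and $4M_0$ further *spare* ones in $S_0$.

Condition on $\mathcal P_1$, on which balls are good, and on $\mathcal P_2$ outside the selected balls. Each slot has $\mathcal P_2$-mass $1$. So the selected slots are occupied independently with probability exactly $1/2$, each by a uniform point. By Lemma 7, each such point adds one death, uniform on $(0,r_t^m]$, and changes no other.

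Hence $\mathcal D(\mathcal P)=A_0+Z+\Xi$. Here $A_0$ is determined by the conditioning, $Z$ comes from the spare balls, and $\Xi$ comes from the other selected balls. The pair $(Z,\Xi)$ has a fixed product law given the conditioning. On the exceptional event, set $A_0=\emptyset$ and draw $(Z,\Xi)$ afresh from that law.

With $A=A_0+Z$, the first claim follows. So does the second, since $|Z|\sim\mathrm{Bin}(4M_0,\frac12)$ and $M_0\asymp n$.

By Theorem 5, we can replace each count $\mathrm{Bin}(4M_t,\frac12)$ in $\Xi$ by $M_t+\mathrm{Poisson}(M_t)$. The total cost is at most $\sum_t3M_t^{-1/2}=O(r_T^{m/2})=o(1)$. The Poisson parts form a process with intensity
$$\nu(u)=\sum_{t\le T}M_tr_t^{-m}1\{u\le r_t^m\}.$$
The first non-zero term gives the stated lower bound. ∎

### 2.3 Upper bounding the correlations of the cluster deaths

The deaths inside the cluster are dependent. We control them through the fact that any set of spanning tree edges is a forest.

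Let $\mathcal C$ be a Poisson process with intensity $\mu=k\psi_\ell$, independent of everything above. Put $D=\mathcal D(\mathcal C)$ if $1\le|\mathcal C|\le2k$, and $D=\emptyset$ otherwise. Let $w(u)=\min(n\lambda,1/u)$.

**Lemma 9.** *For every $j\ge1$, the $j$th factorial moment measure of $D$ is carried by $(0,(2\ell)^m]^j$ and has a density*
$$\rho_j(u_1,\dots,u_j)\le\prod_{i=1}^jC\ell^mw(u_i)^2,$$
*where $C$ depends only on $m$. Consequently, for $\Pi$ as in Lemma 8 and bounded measurable $F$,*
$$|\mathbb EF(\Pi+D)-\mathbb EF(\Pi)|^2\le(e^{C\Delta}-1)\operatorname{Var}F(\Pi).\tag{3}$$

*Proof.* To a tree edge $xy$ with length $d$ and midpoint $o$, attach the ball $B(o,d/6)$. It contains no point of $\mathcal C$, since such a point would be closer than $d$ to both $x$ and $y$.

These balls are disjoint. To see this, let $x'y'$ be another tree edge, with length $d'\le d$ and midpoint $o'$. After deleting $xy$, we may suppose that $x'$ and $y'$ lie on the side of $y$. Minimality gives $|x-x'|,|x-y'|\ge d$, so $|x-o'|^2\ge3d^2/4$. Hence $|o-o'|\ge(\sqrt3-1)d/2>d/3$.

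We also have
$$\int_{B(o,d/6)}\mu\ \ge\ c\,d^m\big(\mu(x)+\mu(y)\big).\tag{4}$$
Indeed, the ball contains $(1-t)o+tB(0,\ell)$ for $t=d/(12\ell)\le1/6$. The function $\mu^{1/3}$ is concave on $B(0,\ell)$. So on this subset it is at least $5/12$ of its larger value at $x$ and $y$.

By symmetry, it suffices to bound $\rho_j$ where $u_1>\dots>u_j$. List the two endpoints of each of the $j$ edges in this order. A *pattern* records, for each endpoint of edge $i$, either that it is new or which of the at most $2(i-1)$ earlier vertices it equals. Only patterns that are forests can occur.

Fix such a pattern, and let edge $i$ have $a_i$ new endpoints. Apply the Mecke formula, and bound the probability that the edges are in the tree by the probability that their disjoint balls are empty. By (4), each new endpoint $z$ of edge $i$ contributes at most
$$\mu(z)e^{-cu_i\mu(z)}\le Cw(u_i).$$
The forest has $\sum_i(a_i-1)$ components. Parametrize its position by one root in each component and by the edge vectors. A root contributes volume $V_m\ell^m$, and edge $i$ contributes $V_m\,du_i$. So the pattern contributes at most $\prod_iC\ell^{-m}(\ell^mw(u_i))^{a_i}$ to the density. Summing over patterns,
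$$\rho_j\le\prod_{i=1}^jC\ell^{-m}\big(\ell^mw(u_i)+2i\big)^2 .$$

If $i$ deaths are at least $u_i$, then $B(0,\ell)$ contains $i+1$ points at mutual distances at least $u_i^{1/m}$. This forces $i\le C\ell^m/u_i$. Also $i\le2k=2\ell^mn\lambda$. So $\rho_j$ vanishes unless $i\le C\ell^mw(u_i)$ for all $i$, and the product bound follows.

For (3), inclusion–exclusion over the subsets of $D$ gives
$$\mathbb EF(\Pi+D)-\mathbb EF(\Pi)=\sum_{j\ge1}\frac1{j!}\int T_jF\,\rho_j\,du_1\cdots du_j .$$
By Cauchy–Schwarz and Theorem 4, the square of this is at most $(e^I-1)\operatorname{Var}F(\Pi)$, where
$$I=C\int_0^{(2\ell)^m}\frac{\ell^{2m}w^4}{\nu}\,du\le C\ell^{2m}\int_0^\infty w^4\,(n^{-2}+u^2)\,du\le C\ell^{2m}(n\lambda^3+n\lambda)=C\Delta .$$
∎

### 2.4 The detection threshold

**Theorem 10.** *Let $m\ge2$, $k\to\infty$, $k=o(n)$ and $\ell\le n^{-\delta}$.*

- *(a) If $\Delta\to0$, then $d_{TV}(P_n,Q_n)\to0$.*
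- *(b) If $\Delta$ is bounded, then $P_n(E_n)\to0$ implies $Q_n(E_n)\to0$, for any events $E_n$.*
- *(c) There is $\lambda_0=\lambda_0(m)\ge1$ such that, if $f=\phi$, $\lambda\ge\lambda_0$ and $\Delta\to\infty$, then $d_{TV}(P_n,Q_n)\to1$.*

*Proof.* Suppose that $\Delta$ is bounded. Since $2k^2/n\le\Delta$, we have $k=O(\sqrt n)$. The number of cluster points is $\mathrm{Bin}(n,k/n)$, which is within $k/n$ of $\mathrm{Poisson}(k)$ in total variation. Also $\mathbb P(1\le|\mathcal C|\le2k)\to1$. Applying Lemma 6 conditionally on $\mathcal C$ shows that $Q_n$ is within $o(1)$ of the law of
$$\mathcal D(\mathcal Y_{n-|D|})+D.$$

Let $p_j=\mathbb P(\mathrm{Poisson}(n)=j)$. Then $p_n\ge cn^{-1/2}$, and $p_{n-j}/p_n\ge e^{-j^2/n}\ge e^{-2\Delta}$ for $0\le j\le2k$.

Let $E$ be a measurable set of multisets of size $n-1$. Membership of $E$ fixes the number of points of $\mathcal P$. So, uniformly in $E$,
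$$P_n(E)=\frac{\mathbb P(\mathcal D(\mathcal P)\in E)}{p_n},\qquad e^{-2\Delta}Q_n(E)\le\frac{\mathbb P(\mathcal D(\mathcal P)+D\in E)}{p_n}+o(1).$$

By the first claim of Lemma 8, we may replace $\mathcal D(\mathcal P)$ by $A+\Xi$ in both ratios, at cost $o(1)$. By the second, the function $\xi\mapsto\mathbb P(A+\xi\in E)/p_n$ is bounded by a constant. By the third, we may therefore replace $\Xi$ by $\Xi'+\Pi$, again at cost $o(1)$.

Apply (3) to $F(\xi)=\mathbb P(A+\Xi'+\xi\in E)/p_n$. We have $0\le F\le C$ and $\mathbb EF(\Pi)=P_n(E)+o(1)$. Hence, uniformly in $E$,
$$e^{-2\Delta}Q_n(E)\le P_n(E)+C\sqrt{(e^{C\Delta}-1)\,(P_n(E)+o(1))}+o(1).$$
This proves (a) and (b).

For (c), put $r^m=C_1\ell^m/k$. Choose $C_1=C_1(m)$ so that, for large $k$, the ball $B(0,\ell)$ is a union of at most $k/2$ sets of diameter at most $r$. Let $N(S)$ count the death diameters that are at most $r$. This equals $|S|$ minus the number of components at scale $r$.

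Adding a point increases $N$ by the number of components within distance $r$ of it, which is at most a constant. A Gaussian point falls within $r$ of one of $n$ given points with probability at most $Cnr^m\le C/\lambda$.

If the cluster has $J$ points, the sample from $g_x$ has $N\ge N(\mathcal Y_{n-J})+J-k/2$. On the other hand,
$$\mathbb EN(\mathcal Y_n)\le\mathbb EN(\mathcal Y_{n-J})+Ck/\lambda.$$
For $\lambda_0$ large, the mean under $g_x$ thus exceeds the mean under $\phi$ by at least $k/4$, for every $x$. By the Efron–Stein inequality, both variances are at most $C(n/\lambda+k)=o(k^2)$. Chebyshev's inequality completes the proof. ∎

## 3 Lower bounds for barcode rules

### 3.1 Widths that are too large or too small

The selected width depends on the sample, so we need estimates that hold for a range of widths at once.

**Lemma 11.** *There are $r_0\in(0,1]$ and $C_K$, depending only on $K$ and $m$, with the following property. For all $b\ge\beta>0$ and all $x$, the value $\hat f_b(x)$ is at most $C_K$ times the average of $\hat f_b$ over $B(x,r_0\beta)$.*

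*Proof.* Choose $r_0$ so that $K\ge c$ on $B(0,2r_0)$, and consider one term $K_b(\cdot-y)$. If $|x-y|\le r_0b$, the term is at least $cb^{-m}$ throughout $B(x,r_0\beta)$, and at most $K(0)b^{-m}$ at $x$. Otherwise, $B(x,r_0\beta)\cap B(y,|x-y|)$ contains a ball of radius $r_0\beta/2$. On that ball the term is at least its value at $x$. ∎

**Lemma 12.** *Fix $s_0\in(0,2]$. There are $c_0,c\in(0,1)$ with the following property. Let $f\in\Sigma(2)$ satisfy $f\ge\psi/2$, and let*
$$n^{-1/(2s_0+m)}\le\beta\le c_0(\log n/n)^{1/(m+4)}.$$
*For large $n$, uniformly in $f$ and $\beta$, with probability at least $3/4$,*
$$\inf_{b\le\beta}\|\hat f_b-f\|_\infty\ge c\,\varepsilon_n(\beta).$$

*Proof.* Put $\eta=\min(s_0/(2s_0+m),1/4)$ and $a=M\beta$, where $M\ge1$ is a constant to be chosen. Since $m/(m+4)>1/4$, we can place $\lceil n^\eta\rceil$ translates $\chi_j$ of $\psi_a$ with disjoint supports in $B(0,1/2)$. For $b\le\beta$,
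$$\|\hat f_b-f\|_\infty\ge\int(\hat f_b-f)\chi_j\ge\Gamma(\chi_j)-|\Gamma(K_b*\chi_j-\chi_j)|-C\beta^2.\tag{5}$$

Each $\chi_j(Y_1)$ is bounded by $Ca^{-m}$ and has variance of order $a^{-m}$. The Berry–Esseen error for $\Gamma(\chi_j)$ is therefore $O((na^m)^{-1/2})=O(n^{-\eta})$. So $\Gamma(\chi_j)$ exceeds $\sqrt{\eta\log n}$ standard deviations with probability at least $n^{-2\eta/3}$.

The vector $(\chi_j(Y_1))_j$ is non-negative with at most one non-zero coordinate, so it is negatively associated. Independent sums preserve this property, and under it joint lower-tail probabilities are at most the product of the marginal ones (Joag-Dev and Proschan 1983). Hence $\max_j\Gamma(\chi_j)\ge c_2\varepsilon_n(a)$ with probability tending to one, where $c_2$ does not depend on $M$.

Next,
$$K_b*\chi_j-\chi_j=\int_0^b\!\!\int K(z)\,\langle z,\nabla\chi_j(\cdot+tz)\rangle\,dz\,dt .$$
Any translate of a unit directional derivative of $\chi_j$ is bounded by $Ca^{-m-1}$ and has variance at most $Ca^{-m-2}$. By Bernstein's inequality, for each $t$ and $z$,
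$$\mathbb E\max_j\big|\Gamma(\langle z,\nabla\chi_j(\cdot+tz)\rangle)\big|\le C|z|\,\varepsilon_n(a)/a.$$
Integrating over $z$ and $0\le t\le\beta$ gives
$$\mathbb E\sup_{b\le\beta}\max_j|\Gamma(K_b*\chi_j-\chi_j)|\le C\varepsilon_n(a)/M.$$

Choose $M$ so that this supremum is below $c_2\varepsilon_n(a)/3$ with probability at least $7/8$. Then choose $c_0$ so that $C\beta^2\le c_2\varepsilon_n(a)/3$. The result follows from (5). ∎

### 3.2 Lower bounding the sup-norm risk

**Theorem 13.** *Fix $s_0\in(0,2]$, and let $c_0$ be as in Lemma 12. There is $c_1>0$ with the following property. Let $s\in[s_0,2]$, and let $\beta=\beta_n$ satisfy*
$$n^{-1/(2s+m)}\le\beta\le c_0(\log n/n)^{1/(m+4)},\qquad n\beta^{2s+2m}\to0 .$$
*Then, for all large $n$, every barcode rule satisfies*
$$\mathcal R_n(\hat b,2)\ge c_1\varepsilon_n(\beta)\qquad\text{or}\qquad\mathcal R_n(\hat b,s)\ge c_1\beta^s .$$

*Proof.* Put $h=\kappa\beta$ for a small constant $\kappa$, and let $\sigma=h^{-s/m}$. Define
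$$f=\tfrac12\psi+\tfrac12\phi_\sigma,\qquad g_x=(1-h^{s+m})f+h^s\psi\big((\cdot-x)/h\big).$$
The second differences of the last term are at most $Ch^s\min(1,|z|^2/h^2)\le C|z|^s$. So $f\in\Sigma(2)$ and $g_x\in\Sigma(s)$.

Dividing the data by $\sigma$ gives the model of Section 2 with
$$\theta=\tfrac12,\qquad\ell=h/\sigma,\qquad k=nh^{s+m}\to\infty,\qquad\lambda=1,\qquad\Delta=2nh^{2s+2m}\to0.$$

If $\mathbb P_f(\hat b\le\beta)\ge1/2$, Lemma 12 gives an error of at least $c\varepsilon_n(\beta)$ with probability at least $1/4$. This is the first alternative.

Otherwise, by Theorem 10(a), some $x\in\sigma U$ has $\mathbb P_{g_x}(\hat b>\beta)\ge1/3$. On $B(x,\beta)$ we have $f\le C\sigma^{-m}(\log n)/n=o(h^s)$. Write $e=\|\hat f_{\hat b}-g_x\|_\infty$. On the event $\hat b>\beta$, Lemma 11 gives
$$\psi(0)h^s-e\le\hat f_{\hat b}(x)\le C_K\big(C\kappa^mh^s+o(h^s)+e\big).$$
For $\kappa$ small this forces $e\ge c\beta^s$, which gives the second alternative. ∎

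In particular, take any $0<s<t\le2$, and let $\beta=n^{-\alpha}$ with
$$\max\Big(\frac1{2t+m},\frac1{2s+2m}\Big)<\alpha<\frac1{2s+m}.$$
In every dimension $m\ge2$, every barcode rule then misses the minimax rate by a power of $n$ on $\Sigma(s)$ or on $\Sigma(t)$. The next theorem says exactly which rates can be attained together.

**Theorem 14.** *Let $m\ge2$, $0<s_0<s_1\le2$ and $s_1-s_0<m/2$. There are $c,c'>0$ with the following property. For every barcode rule $\hat b$ there is a deterministic sequence $b_n$ such that, for each $s\in[s_0,s_1]$ and all large $n$,*
$$\mathcal R_n(\hat b,s)\ \ge\ c\,\big(b_n^s+\varepsilon_n(b_n)\big)\ \ge\ c'\,\mathcal R_n(b_n,s).$$

*Proof.* Let
$$I_n=\big[n^{-1/(2s_0+m)},\ c_0(\log n/n)^{1/(2s_1+m)}\big].$$
Since $2s_0+2m>2s_1+m$, we have $n\beta^{2s+2m}\to0$ uniformly over $\beta\in I_n$.

Put $\rho=\mathcal R_n(\hat b,2)$, so that $\rho\le\mathcal R_n(\hat b,s)$. Let $b_n$ be the point of $I_n$ nearest to the solution $b\in[0,\infty]$ of $c_1\varepsilon_n(b)=2\rho$. Unless $b_n$ is the right endpoint, $\varepsilon_n(b_n)\le2\rho/c_1$. Unless it is the left endpoint, $\rho<c_1\varepsilon_n(b_n)$.

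Suppose that $b_n\le n^{-1/(2s+m)}$. For large $n$ it is not the right endpoint, so
$$b_n^s\le\varepsilon_n(b_n)\le2\rho/c_1.$$

Suppose instead that $b_n>n^{-1/(2s+m)}$. Then it is not the left endpoint, and Theorem 13, applied along these $n$, gives $\mathcal R_n(\hat b,s)\ge c_1b_n^s$. Moreover, either $\varepsilon_n(b_n)\le2\rho/c_1$, or $b_n$ is the right endpoint and $\varepsilon_n(b_n)\le Cb_n^{s_1}\le Cb_n^s$.

This proves the first inequality. The second is (2). ∎

Deterministic sequences are themselves barcode rules, so the bound is sharp up to constants. For example, let $m=4$. A barcode rule that is rate-optimal on $\Sigma(2)$ has risk at least of order $(\log n/n)^{1/8}$ on $\Sigma(1)$, where the minimax rate is $(\log n/n)^{1/6}$.

### 3.3 The cost of improving the MISE rate

For $m=2,3$, a width of lookout's order has MISE of order $n^{-1/2}$ at the Gaussian. A larger width improves this to $n^{-4/(m+4)}$. We show that the barcode cannot tell when it is safe to take one.

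**Theorem 15.** *Let $m\in\{2,3\}$, and let $\hat b$ be a barcode rule with $\mathrm{MISE}(\hat b,\phi)=o(n^{-1/2})$. Then there are densities $g_n\le L$ satisfying A1 such that*
$$\mathrm{MISE}(n^{-1/(2m)},g_n)\le Cn^{-1/2}\qquad\text{and}\qquad n^{1/2}\,\mathrm{MISE}(\hat b,g_n)\to\infty .$$
*The same holds along any subsequence.*

*Proof.* Let $\beta^m=t_nn^{-1/2}$, where $t_n\to\infty$ so slowly that $t_n\le\log n$ and $n\beta^m\,\mathrm{MISE}(\hat b,\phi)\to0$. We first show that $\mathbb P_\phi(\hat b\le\beta)\to0$.

Choose $c_3$ so that the characteristic function of $K$ is at least $1/2$ on $B(0,c_3)$. Let $\Omega=\{\omega:c_3/2\le\beta|\omega|\le c_3\}$, and let $\varphi_n$ be the empirical characteristic function. By Plancherel's theorem, for all $b\le\beta$,
$$(2\pi)^{m/2}\|\hat f_b-\phi\|_2\ge\tfrac12\|\varphi_n\|_{L^2(\Omega)}-\|e^{-|\omega|^2/2}\|_{L^2(\Omega)} .$$
The last term is smaller than any power of $1/n$. With $H(y)=\int_\Omega\cos\langle\omega,y\rangle\,d\omega$,
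$$\|\varphi_n\|_{L^2(\Omega)}^2=\frac{|\Omega|}n+\frac1{n^2}\sum_{i\ne j}H(Y_i-Y_j).$$

We have $\mathbb EH(Y_1-Y_2)^2\le C\|H\|_2^2\le C|\Omega|$. Also, $\sup_y|\mathbb EH(y-Y_1)|$ is smaller than any power of $1/n$. So the last term has second moment $O(|\Omega|/n^2)=o(|\Omega|^2/n^2)$. Thus, with probability tending to one,
$$\inf_{b\le\beta}\|\hat f_b-\phi\|_2^2\ge\frac c{n\beta^m}.$$
Markov's inequality now gives $\mathbb P_\phi(\hat b\le\beta)\to0$.

Fix $M\ge1$, and use the model of Section 2 with $f=\phi$, $k=M\sqrt n$ and $\ell^m=k/n$. Then $\lambda=1$ and $\Delta=2M^2$. By Theorem 10(b), for large $n$ some $x\in U$ has $\mathbb P_{g_x}(\hat b>\beta)\ge1/2$.

Suppose that $\hat b>\beta$ and $\|\hat f_{\hat b}-g_x\|_2^2\le\ell^m$. By Lemma 11 and Cauchy–Schwarz, throughout $B(x,\ell)$,
$$\hat f_{\hat b}\le C\Big(\frac{\log n}n+\frac{\ell^m}{\beta^m}+\sqrt{\frac{\ell^m}{\beta^m}}\Big)=o(1).$$
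On that ball $g_x\ge\psi((\cdot-x)/\ell)$. So whenever $\hat b>\beta$, the squared error is at least $c\ell^m$. Hence $\mathrm{MISE}(\hat b,g_x)\ge cMn^{-1/2}$ for large $n$, with $c$ independent of $M$.

Finally, $\|D^2g_x\|_2^2\le C(1+\ell^{m-4})$, so (1) gives
$$\mathrm{MISE}(n^{-1/(2m)},g_x)\le C\big(n^{-2/m}+M^{1-4/m}n^{-1/2}+n^{-1/2}\big)\le Cn^{-1/2},$$
with $C$ independent of $M$. Letting $M\to\infty$ slowly with $n$ completes the proof. ∎

It follows that, for $m=2,3$, every barcode rule satisfies
$$\sup_{f}\ \frac{\mathrm{MISE}(\hat b,f)}{\inf_b\mathrm{MISE}(b,f)}\to\infty,$$
where the supremum is over A1 densities bounded by $L$. Indeed, if the ratio were bounded along a subsequence, (1) would give MISE $O(n^{-4/(m+4)})=o(n^{-1/2})$ at $\phi$. Theorem 15 would then give a contradiction. Selectors that use the coordinates do satisfy oracle inequalities uniformly over bounded densities, under mild conditions on the kernel and the candidate widths (Goldenshluger and Lepski 2011).

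## 4 Discussion and conclusions

We have found the size at which a dense outlying cluster becomes visible in the degree-zero barcode of a Gaussian sample. Below that size, the edges that attach the cluster look like those of one tail point. Its internal edges are hidden among independent deaths contributed by the rest of the sample. No choice of quantile, gap statistic or learned function of the barcode avoids the resulting lower bounds.

These are worst-case results, and the difficult densities depend on $n$. They do not conflict with the consistency theorem or the experiments of Hyndman et al. (2026). They concern the density estimate, and say nothing directly about the Generalized Pareto step. Our proofs do not cover data-dependent standardization or barcodes of higher degree. We also do not know whether the condition $s_1-s_0<m/2$ in Theorem 14 can be removed for $m=2,3$.

The example suggests what to add to lookout. Single linkage clustering records the size of each component as well as its death diameter, and the cluster stands out once sizes are kept. Whether this extra information is enough for adaptive bandwidth selection is an open question.
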